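# Minimax estimation of niche volumes under Gaussian measurement error: asymmetric Laplace and uniform convex niches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of an ecological niche is a volume, and measurement error inflates it. We determine how accurately this volume can be recovered from $N$ measurements of a species in a linear mixed model of fixed dimension $d\ge2$. The niche is an unknown convex body lying between two fixed balls. The measurement error is Gaussian with unknown bounded covariance. Put $\ell_N=\log N/\log\log N$. If the within-species law is the multivariate asymmetric Laplace distribution generated by the body, the minimax relative error is $N^{-1/2}\exp\{\Theta(\ell_N^{2/3})\}$. This is nearly parametric, although the body itself cannot be estimated faster than a power of $1/\log N$. If the within-species law is uniform on the body, the minimax relative error is $\exp\{-\Theta(\ell_N)\}$. In each family a minimum distance estimator attains the rate. The lower bounds hold even for a known positive definite error covariance.

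**Keywords:** Asymmetric Laplace Distribution, Mixed Models, Volume Estimation, Deconvolution, Minimax Rate

## 1 Introduction

This article determines how well the volume of a niche can be estimated when its shape is unknown and the measurements carry a Gaussian error of unknown size.

The question comes from Alcaraz, Durrieu and Poterie (2024). To compare the isotopic niches of coral reef fish, they give each species its own scale in the linear quantile mixed model of Geraci and Bottai (2014). They point out two limitations. First, the coordinates must be independent, for lack of a suitable multivariate asymmetric Laplace distribution. Second, model and measurement errors are counted as natural variability, which they offset with a ridge penalty.

The first limitation has a geometric remedy. The quantile loss $\rho_\tau(x/\sigma)$ is the gauge of the interval $[-\sigma/(1-\tau),\sigma/\tau]$. For a convex body $K\subset\mathbb R^d$ with the origin in its interior, let $g_K(x)=\inf\{t>0:x\in tK\}$ be its gauge and $|K|$ its volume. We consider two families of densities:

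$$\text{(L)}\quad f_K(x)=\frac{e^{-g_K(x)}}{d!\,|K|},\qquad\qquad \text{(U)}\quad f_K(x)=\frac{\mathbb 1_K(x)}{|K|}.$$

Family (L) gives independent asymmetric Laplace coordinates when $K$ is a cross-polytope with vertices on the axes. Other bodies give dependent coordinates. These densities belong to the $v$-spherical class of Fernández et al. (1995) and to the homothetic log-concave class of Xu and Samworth (2021), who estimate the density from noiseless data. Family (U) is the standard model behind convex hull measures of niche size such as that of Layman et al. (2007).

Without noise, the volume in family (U) has minimax rate $N^{-(d+3)/(2d+2)}$ (Gayraud (1997); see also Baldin and Reiß (2016)). With Gaussian noise, Brunel et al. (2021) estimate the body in Hausdorff distance at rate $\log\log N/\sqrt{\log N}$ and prove a logarithmic lower bound. To our knowledge, their rate is also the best available for the volume.

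In both families, estimating $|K|$ amounts to estimating the maximum of the density. Gaussian deconvolution at a point has logarithmic rates over classes of finite smoothness (Fan (1991)). So does estimation of the noise level (Butucea and Matias (2005)). Faster rates are known for analytic densities (Butucea and Comte (2009)), but the density (L) is not even differentiable at its maximum.

We show that the volume escapes this logarithmic barrier. For bodies between two fixed balls and a bounded error covariance, we obtain its minimax rate in both families, up to the constant in the exponent. No smoothness of the body is assumed.

Several classical ideas enter the proofs. The upper bounds pass through a modulus of continuity (Donoho and Liu (1991)). The lower bounds use moment matching, as in Lepski et al. (1999), together with the spherical designs of Bondarenko et al. (2015) and a curve inspired by Diederich and Fornæss (1982). The main new tool is a band-limited test function adapted to an arbitrary convex gauge (Lemma 1).

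Section 2 presents the model, the estimator, the theorems and their proofs. Section 3 discusses their scope. Three lemmas are proved in the supplementary material.

## 2 Model and estimation

### 2.1 A mixed model for convex niches observed with error

For species $i\le n$ and measurement $j\le n_i$ we observe

$$Y_{ij}=\beta^tX_{ij}+\nu_i+\epsilon_{ij}+\zeta_{ij}\in\mathbb R^d,\qquad d\ge2. \tag{1}$$

The covariates $X_{ij}\in\mathbb R^p$ are deterministic, $\beta\in\mathbb R^{p\times d}$ is unknown and $\nu_i$ is a species effect. The natural variation $\epsilon_{ij}$ has density $f_{K_i}$, and the measurement error $\zeta_{ij}$ has law $\mathcal N(0,\Omega_i)$. It is known which of the families (L) and (U) holds.

We define the niche size at level $\alpha$ as the least volume of a set of $f_{K_i}$-probability $\alpha$. (Alcaraz et al. (2024) trim by distance to the barycenter instead.) Under (L) this size is $r_\alpha^d|K_i|$, where $r_\alpha$ is the $\alpha$-quantile of the Gamma$(d,1)$ law. Under (U) it is $\alpha|K_i|$. The relative error is thus the same at every level, and it suffices to estimate $|K_i|$.

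Fix a species, drop the index $i$ and write $N=n_i$. Let $\hat\beta$ be a least squares slope within this species, fitted with an intercept. Set

$$Z_j=Y_j-\hat\beta^t(X_j-\bar X),\qquad \mu=\nu+\beta^t\bar X .$$

For $\theta=(\mu,K,\Omega)$, let $P_\theta$ be the law of $\mu+\epsilon+\zeta$. With $\varphi$ the standard normal density on $\mathbb R^d$, put

$$D(P,Q)=\|(P-Q)*\varphi\|_1 .$$

Let $\mathbb P_N$ be the empirical measure of the $Z_j$. The estimator $\hat\theta=(\hat\mu,\hat K,\hat\Omega)\in\mathcal T$ is any measurable choice such that

$$D(\mathbb P_N,P_{\hat\theta})\le\inf_{\theta\in\mathcal T}D(\mathbb P_N,P_\theta)+1/N, \tag{2}$$

where $\mathcal T$ is defined below. Such a choice exists within a countable dense subset of $\mathcal T$.

### 2.2 Theoretical results

Write $\mathbb B(r)$ for the centered ball of radius $r$ and $\mathbb S$ for the unit sphere. Fix $L\ge2$.

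**A1.** The variables $\epsilon_{ij}$ and $\zeta_{ij}$ are mutually independent, and independent of $(\nu_1,\dots,\nu_n)$.

**A2.** $K$ belongs to the class $\mathcal K$ of convex bodies with $\mathbb B(1/L)\subset K\subset\mathbb B(L)$.

**A3.** $0\le\Omega\le LI$.

The set $\mathcal T$ consists of all $(\mu,K,\Omega)$ with $\mu\in\mathbb R^d$ that satisfy (A2) and (A3). The design is unrestricted. So is the joint law of the species effects, which may have a phylogenetic covariance.

Let $\ell(x)=\log x/\log\log x$ and $\ell_N=\ell(N)$. The positive constants $c,C$ may change from line to line. They depend only on $d,p,L$ and, in lower bounds, on the least eigenvalue of $\Omega$.

**Theorem 1.** *Assume (A1) to (A3) and family (L). For all large $N$ the following hold.*

*(i) Uniformly over the model,*
$$\mathbb E\Big[\Big|\frac{|\hat K|}{|K|}-1\Big|+\|\hat\Omega-\Omega\|+\min(1,|\hat\mu-\mu|)\Big]\le N^{-1/2}\exp\big(C\ell_N^{2/3}\big).$$

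*(ii) Suppose $\beta$, $\nu$ and $\Omega$ are known and $\Omega$ is positive definite. Every estimator $\hat V$ satisfies*
$$\sup_{K\in\mathcal K}\mathbb E\Big|\frac{\hat V}{|K|}-1\Big|\ge N^{-1/2}\exp\big(c\,\ell_N^{2/3}\big).$$

*(iii) In the setting of (ii), every estimator of $K$ has maximal Hausdorff risk at least $c(\log N)^{-9}$.*

We have not tried to optimize the exponent in (iii).

**Theorem 2.** *Assume (A1) to (A3) and family (U). For all large $N$ the following hold.*

*(i) Uniformly over the model, $\mathbb E\big||\hat K|/|K|-1\big|\le\exp(-c\,\ell_N)$.*

*(ii) Suppose $\beta$, $\nu$ and $\Omega$ are known and $\Omega$ is positive definite. Every estimator $\hat V$ satisfies $\sup_{K\in\mathcal K}\mathbb E\big|\hat V/|K|-1\big|\ge\exp(-C\ell_N)$.*

Both upper bounds come from a deterministic stability result.

**Theorem 3.** *There is $\varepsilon_0=\varepsilon_0(d,L)>0$ with the following property. Let $\theta,\tilde\theta\in\mathcal T$ and $0<\varepsilon\le\varepsilon_0$ satisfy $D(P_\theta,P_{\tilde\theta})\le\varepsilon$. Under (L),*
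$$\Big|\frac{|K|}{|\tilde K|}-1\Big|+|\mu-\tilde\mu|+\|\Omega-\tilde\Omega\|\le\varepsilon\exp\big(C\ell(1/\varepsilon)^{2/3}\big). \tag{3}$$
*Under (U),*
$$\Big|\frac{|K|}{|\tilde K|}-1\Big|\le\exp\big(-c\,\ell(1/\varepsilon)\big). \tag{4}$$

### 2.3 Proofs

We write $f^*(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$. On $\mathbb C^d$, the product $x\cdot y$ is bilinear and $|x|$ is the Hermitian norm.

**Proof of Theorems 1(i) and 2(i), given Theorem 3.** Condition on the species effects. The variables $W_j=\mu+\epsilon_j+\zeta_j$ are i.i.d. with law $P_\theta$. Coordinate by coordinate, $(W_j-Z_j)_j$ is the orthogonal projection of $(W_j)_j$ on the span of the centered covariates. This span has dimension at most $p$ and is orthogonal to constants. Hence $\mathbb E\sum_j|W_j-Z_j|^2\le C$. Since $\|\varphi(\cdot-v)-\varphi\|_1\le|v|$,

$$\mathbb E\,D(\mathbb P_N,P_\theta)\le CN^{-1/2}+N^{-1/2}\int(P_\theta*\varphi^2)^{1/2}\le CN^{-1/2}.$$

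The integral is bounded by the Cauchy–Schwarz inequality with weight $(1+|x-\mu|)^{d+1}$.

By (2), the variable $\varepsilon=\max\{D(P_{\hat\theta},P_\theta),1/N\}$ has mean at most $CN^{-1/2}$. All the losses are bounded. Under (L), (3) therefore bounds the loss by $C\varepsilon\exp(C\ell_N^{2/3})$, whether or not $\varepsilon\le\varepsilon_0$. Under (U), apply (4) on the event $\{\varepsilon\le N^{-1/4}\}$, whose complement has probability at most $CN^{-1/4}$. $\square$

**Proof of Theorem 3.** By translation take $\tilde\mu=0$. The laws $P_\theta$ are uniformly tight around $\mu$, so $|\mu|\le C$ when $\varepsilon\le1$.

#### The asymmetric Laplace family

**Lemma 1.** *Let $w$ be a monomial on $\mathbb R^d$ of degree at least $2$, and let $k\in\{0,1\}$. Let $J$ be a large integer and $s=J^{1/3}$. For every $K\in\mathcal K$ there is a continuous function $\Phi$ with $\|\Phi\|_\infty\le e^{Cs^2}$, whose Fourier transform is supported in $\mathbb B(2s)$, such that*
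$$\Big|\int_0^\infty\Phi(ru)e^{-tr}r^{d-2}\,dr-w(u)t^k\Big|\le(C/s)^J \tag{5}$$
*for all $u\in\mathbb S$ and all complex $t$ with $|t-g_K(u)|\le2/s$. The constants may also depend on $w$.*

Let $f,g$ and $\tilde f,\tilde g$ be the densities and gauges of $K$ and $\tilde K$. Put

$$a=|K|/|\tilde K|-1,\qquad\Delta=\Omega-\tilde\Omega,\qquad\eta=|a|+|\mu|+\|\Delta\|,\qquad q(\xi)=i\mu\cdot\xi-\tfrac12\xi^t\Delta\xi .$$

We may assume $\eta\ge\varepsilon$.

*Step 1: a rough bound.* The moment generating function of $P_\theta$ is finite exactly on the interior of the polar body of $K$. Thus $P_\theta$ determines $K$, and then $\mu$ and $\Omega$. By compactness of $\mathcal K$, $\eta\to0$ uniformly as $\varepsilon\to0$.

Next, $|\tilde f^*-f^*e^q|\le\varepsilon e^{C|\xi|^2}$, so $|\tilde f^*-f^*|\le C\eta e^{C|\xi|^2}$. Both densities are uniformly Lipschitz. A smooth frequency cutoff at $S\ge1$ gives $\|f-\tilde f\|_\infty\le C/S+\eta e^{CS^2}$. Taking $S=c\sqrt{\log(1/\eta)}$ yields $\sup_{\mathbb S}|g-\tilde g|\le C(\log(1/\eta))^{-1/2}$.

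Choose $J=\lceil7\ell(1/\eta)\rceil$ and $s=J^{1/3}$. For small $\eta$,

$$\sup_{\mathbb S}|g-\tilde g|\le1/s,\qquad s(C/s)^J\le\eta^2. \tag{6}$$

*Step 2: linearization.* The Hessian of the convex function $g$ is a matrix-valued measure. By homogeneity it has no atom at the origin and has polar form $r^{d-2}dr\,H_K(du)$. The mass of $H_K$ is bounded over $\mathcal K$. Consider the finite signed measure

$$\Xi=\tilde f-f+\mu\cdot\nabla f-\tfrac12\operatorname{tr}(\Delta\nabla^2f),\qquad\Xi^*=\tilde f^*-(1+q)f^*.$$

Define on $\mathbb S$

$$b(u)=\mu\cdot\nabla g+\tfrac12\nabla g^t\Delta\nabla g,\qquad m_0=\tfrac12\operatorname{tr}(\Delta H_K),\qquad m_1=g\,m_0-(a-b)\,du.$$

Since $\nabla f=-f\nabla g$ and $\nabla^2f=f(\nabla g\nabla g^t-\nabla^2g)$,

$$\frac{\Xi}{f(0)}=\big[(1+a)e^{-r\tilde g(u)}-(1+b(u))e^{-rg(u)}\big]r^{d-1}dr\,du+e^{-rg(u)}r^{d-2}dr\,m_0(du).$$

Let $\Phi$ be given by Lemma 1. Differentiate (5) in $t$, using Cauchy's estimate and (6). At both $t=g(u)$ and $t=\tilde g(u)$ this gives

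$$\int_0^\infty\Phi(ru)e^{-tr}r^{d-1}dr=-k\,w(u)+O(\eta^2).$$

Therefore

$$\int\Phi\,d\Xi=f(0)\int w\,dm_k+O(\eta^2). \tag{7}$$

*Step 3: finitely many monomials suffice.* We claim that there is a finite set $\mathcal W$ of monomials of degree at least $2$, depending only on $d$ and $L$, such that

$$\max_{w\in\mathcal W,\ k\in\{0,1\}}\Big|\int w\,dm_k\Big|\ge c\eta. \tag{8}$$

Regard $(a,\mu,\Delta)$ as a free variable. Each integral is linear in it. Each is also continuous in $K$, because gradients of convergent gauges converge boundedly almost everywhere and their Hessians converge as distributions. The monomials of degree at least $2$ span a dense subspace of $C(\mathbb S)$. By compactness of $\mathcal K\times\{\eta=1\}$, it suffices to show that $m_0=m_1=0$ forces $\eta=0$.

If $m_0=m_1=0$, then $af+\mu\cdot\nabla f-\frac12\operatorname{tr}(\Delta\nabla^2f)=0$, that is, $(a-q)f^*=0$. The polynomial $a-q$ then vanishes near the origin, so $\eta=0$. This proves (8).

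*Step 4: conclusion.* Let $\chi$ be smooth, even, compactly supported and equal to $1$ on $\mathbb B(3)$. Then

$$\chi(\xi/s)\,\Xi^*=\big((P_{\tilde\theta}-P_\theta)*\varphi\big)^*\,\chi(\xi/s)e^{\xi^t(I+\tilde\Omega)\xi/2}+f^*\,\chi(\xi/s)(e^q-1-q).$$

Bounding derivatives up to order $d+1$ shows that the two multipliers are Fourier transforms of functions with $L^1$ norms at most $e^{Cs^2}$ and $\eta^2e^{Cs^2}$. The cutoff does not change $\int\Phi\,d\Xi$, since $\Phi$ has spectrum in $\mathbb B(2s)$. With (7) and (8), we obtain

$$\eta\le e^{Cs^2}(\varepsilon+\eta^2).$$

As $\eta e^{Cs^2}\to0$, the last term can be absorbed. Finally $s^2\le C\ell(1/\varepsilon)^{2/3}$ because $\eta\ge\varepsilon$. This proves (3).

#### The uniform family

Now let $f$ and $\tilde f$ be the uniform densities on $\mu+K$ and $\tilde K$. Both are supported in a fixed ball $\mathbb B(R)$ with $R\ge L$. Put $\Delta=\Omega-\tilde\Omega$ and $\eta=\|\Delta\|\le L$. Exchanging the two laws if necessary, $\eta=u_0^t\Delta u_0$ for some $u_0\in\mathbb S$. For $u\in\mathbb S$ define the entire function

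$$H_u(z)=f^*(zu)e^{-z^2u^t\Delta u/2}-\tilde f^*(zu).$$

It is bounded by $C\varepsilon$ on $[-1,1]$ and by $2e^{R|z|+\eta|z|^2/2}$ everywhere. Apply Hadamard's three circles theorem to $H_u((v+1/v)/2)$ on $1\le|v|\le7\rho$. For $2\le\rho\le5R/\eta$ it gives

$$\sup_{|z|\le\rho}|H_u(z)|\le\exp\Big(C\rho-c\,\frac{\log(1/\varepsilon)}{\log\rho}\Big). \tag{9}$$

If $\eta>0$, put $\rho_0=5R/\eta$. Then $H_{u_0}(i\rho_0)\ge e^{3R\rho_0/2}-e^{R\rho_0}\ge1$, so (9) forces $\rho_0\ge c\,\ell(1/\varepsilon)$. In all cases we may therefore use (9) with $\rho=c_1\ell(1/\varepsilon)$. For $c_1$ small, its right side is at most $e^{-\rho}$.

Put $\tilde\Sigma=(10R/\rho)I$ and $\Sigma=\tilde\Sigma+\Delta$. Their eigenvalues lie in $[5R/\rho,15R/\rho]$. The Fourier transform of

$$f*\mathcal N(0,\Sigma)-\tilde f*\mathcal N(0,\tilde\Sigma)$$

is bounded by $e^{-\rho}$ on $\mathbb B(\rho)$ and by $2e^{-|\xi|^2/\rho}$ elsewhere. This function is therefore uniformly $O(e^{-c\rho})$.

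The barycenters of the two bodies are the means of $P_\theta*\varphi$ and $P_{\tilde\theta}*\varphi$, so they differ by at most $C\sqrt\varepsilon$. By a classical inequality of Minkowski, the distance from the barycenter of a convex body to a supporting hyperplane is at least $1/(d+1)$ times the corresponding width. The two bodies thus contain a common ball of radius $c$. At its center, the two convolutions equal $1/|K|$ and $1/|\tilde K|$ up to $O(e^{-c\rho})$. This proves (4). $\square$

For the lower bounds we may take $\beta=0$ and $\nu=0$. The other species carry no information about $K$. Adding independent noise cannot help, so we may also take $\Omega=\omega^2I$, and we write $\varphi_\omega$ for the noise density. We use the two-point method (Tsybakov (2009), Chapter 2): if two sample laws are within total variation distance $1/2$, the maximal risk is at least a constant times the separation of the targets.

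**Proof of Theorem 1(ii) and (iii).**

*Step 1: bodies that look spherical through the noise.* Let $M=\lceil(\log N)^3\rceil$ and $\delta=M^{-3}$. By Bondarenko et al. (2015), there is a set of between $cM^{d-1}$ and $CM^{d-1}$ points of $\mathbb S$, at mutual distances at least $c/M$, over which every spherical harmonic of degree $1,\dots,M$ sums to zero. For $d=2$ a regular polygon will do.

Place equal disjoint caps of radius $c/M$ at these points. They cover a fraction $\gamma\ge c$ of the sphere. For $u$ in a cap, let $y(u)$ be the fraction of that cap that is closer to its center than $u$. Given $h:[0,1]\to[0,1]$ supported in $[1/4,3/4]$, with $\|h\|_{C^2}\le C$, put

$$g_h(u)=\sqrt{1+\delta h(y(u))}$$

in the caps and $g_h=1$ elsewhere. Since $\|g_h-1\|_{C^2(\mathbb S)}\le C\delta M^2\to0$, its homogeneous extension is the gauge of a body $K_h\in\mathcal K$.

Let $\bar f_h$ be the average of $f_{K_h}$ over rotations. By the Funk–Hecke formula, every function of $g_h$ is orthogonal to the harmonics of degree $1,\dots,M$. Hence $f_{K_h}-\bar f_h$ annihilates polynomials of degree at most $M$ on every centered sphere. It follows that

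$$\|(f_{K_h}-\bar f_h)*\varphi_\omega\|_1=o(N^{-2}). \tag{10}$$

Indeed, at a cost $o(N^{-2})$ we may restrict the integration variable $x'$ to $\mathbb B(3\log N)$ and the evaluation point $x$ to $\mathbb B(6\log N)$. In $\varphi_\omega(x-x')$, replace the factor $e^{x\cdot x'/\omega^2}$ by its Taylor polynomial of degree $M$. The polynomial contributes zero, and the remainder is at most $e^{C\log^2N}(C/\log N)^M$.

Fix a smooth admissible $h_0$ with $h_0(y)=y$ on $I_0=[1/3,2/3]$. A suitable rotation of $K_{h_0}$ is at Hausdorff distance at least $c\delta$ from $K_{h_0}$ and has the same rotational average. So (10) proves (iii).

*Step 2: reduction to one variable.* Put $\kappa=(d+1)/2$ and $z=1/(1+\xi\cdot\xi)$. For a signed measure $\sigma$ on $[0,\delta]$, the function $\int e^{-\sqrt{1+b}\,|x|}\sigma(db)$ has Fourier transform $c_dz^\kappa F_\sigma(z)$, where

$$F_\sigma(z)=\int\sqrt{1+b}\,(1+bz)^{-\kappa}\,\sigma(db).$$

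Let $\mathcal I(F)$ be the mean of $F$ under the Beta$(1/2,d/2)$ law. Fourier inversion at $x=0$ gives

$$\sigma([0,\delta])=\mathcal I(F_\sigma). \tag{11}$$

Let $\sigma_h$ be the law of $g_h(u)^2-1$ for $u$ uniform on $\mathbb S$. Then

$$d!\,|K_h|=c_dF_{\sigma_h}(1),\qquad\bar f_h^*=z^\kappa F_{\sigma_h}(z)/F_{\sigma_h}(1). \tag{12}$$

For $\psi\in C^1$ supported in $I_0$, let $[\psi]$ be the image of $\gamma\psi(y)\,dy$ under $y\mapsto\delta y$. Suppose $\int\psi=0$ and $\|\psi\|_{C^1}\le1/2$, and put $\Psi(y)=y+\int_0^y\psi$. Then $h_1=h_0\circ\Psi^{-1}$ is admissible and

$$\sigma_{h_1}=\sigma_{h_0}+[\psi]. \tag{13}$$

*Step 3: realizing polynomials.* Let $R$ be a real polynomial of degree at most $J$ with coefficients bounded by $C^J$. We claim that some $\psi_R$ supported in $I_0$ satisfies

$$\|\psi_R\|_{C^1}\le(C/\delta)^J,\qquad\sup_{|z|\le2}|F_{[\psi_R]}-R|\le(C\delta)^J. \tag{14}$$

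The $j$th Taylor coefficient of $F_{[\psi]}$ is $\binom{-\kappa}{j}\delta^j\gamma\int y^j\sqrt{1+\delta y}\,\psi\,dy$, and $1\le|\binom{-\kappa}{j}|\le C^j$. Take

$$\gamma\sqrt{1+\delta y}\,\psi_R(y)=(y-\tfrac13)_+^2(\tfrac23-y)_+^2\,Q(y),\qquad\deg Q\le2J,$$

and choose $Q$ so that the Taylor coefficients of orders $0,\dots,2J$ agree with those of $R$. The moment matrix of this fixed Jacobi weight has inverse of norm at most $C^J$, because its orthonormal polynomials have exponentially bounded coefficients. This gives the first bound in (14). The remaining Taylor terms sum to at most $(C/\delta)^J\sum_{j>2J}(C\delta)^j$, which gives the second.

*Step 4: the two bodies.*

**Lemma 2.** *For every large $J$ there is a real polynomial $\Pi$ of degree at most $J$, with coefficients bounded by $C^J$, such that $\Pi(1)=0$ and*
$$e^{cJ^{2/3}}\le\mathcal I(\Pi)\le e^{CJ^{2/3}}.$$
*Moreover, if $\xi\in\mathbb R^d$, $u\in\mathbb S$ and $1/z=1+(\xi+0.6iu)\cdot(\xi+0.6iu)$, then $|z|\le2$ and $|\Pi(z)|\le e^{\omega^2|\xi|^2/4}$.*

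Let $J$ be the largest integer with $\delta^{-J}\le N^{1/4}$. Then $J\asymp\ell_N$ and $(C\delta)^J=N^{-1/4+o(1)}$. Write $F_0=F_{\sigma_{h_0}}$, and let $R_0$ be its Taylor polynomial of degree $J$. On $|z|\le2$ we have $F_0=1+O(\delta)$ and $|F_0-R_0|\le(C\delta)^J$.

With $\varepsilon=c_1N^{-1/2}$, set $\psi=\varepsilon\psi_\Pi-a\psi_{R_0}$, where $a$ is chosen so that $\int\psi=0$. By (11), (14) and $\mathcal I(F_0)=1$,

$$a=(1+o(1))\,\varepsilon\,\mathcal I(\Pi)=N^{-1/2+o(1)}.$$

Thus $\|\psi\|_{C^1}\le N^{-1/4+o(1)}$, and (13) applies. The function $F_1=F_{\sigma_{h_1}}$ satisfies

$$F_1=(1-a)F_0+\varepsilon\Pi+o(\varepsilon)\quad\text{uniformly on }|z|\le2.$$

By (12) and $\Pi(1)=0$,

$$\frac{|K_{h_1}|}{|K_{h_0}|}=1-a+o(\varepsilon),\qquad|\bar f_{h_1}^*-\bar f_{h_0}^*|\le C\varepsilon(1+|\Pi(z)|).$$

The second bound also holds at the complex frequencies of Lemma 2, to which (12) extends holomorphically.

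Put $p_k=\bar f_{h_k}*\varphi_\omega$. Plancherel's theorem and Lemma 2 give $\int(p_1-p_0)^2e^{1.2\,u\cdot x}dx\le C\varepsilon^2$ for every $u\in\mathbb S$. The average of the weight over $u$ is at least $ce^{1.1|x|}$, while $p_0\ge ce^{-1.1|x|}$. Hence $\chi^2(p_1,p_0)\le Cc_1^2/N$.

For $c_1$ small, this bound and (10) place the two sample laws within total variation distance $1/2$. Their volumes differ by at least $ca\ge N^{-1/2}\exp(c\,\ell_N^{2/3})$. $\square$

**Proof of Theorem 2(ii).** We construct two bodies of different volumes whose uniform laws have the same moments up to degree $J=\lceil3\ell_N\rceil$.

**Lemma 3.** *There is $h\in C^2[-1,1]$ such that every polynomial $R$ in two variables of degree at most $J$ satisfies*
$$\sup_{[-1,1]^2}|R|\le C^J\sup_{|x|\le1}|R(x,h(x))|.$$
*Neither $h$ nor $C$ depends on $J$.*

Extend $h$ to a $C^2$ function on $\mathbb R$. Write $x=(x',x_d)$ and $r=1/(2\sqrt d)$, and put

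$$\Gamma(x')=-1+|x'|^2/8+c_0h(x_1/r),\qquad K_0=\{x:|x'|\le1,\ \Gamma(x')\le x_d\le1\}.$$

For $c_0>0$ small, $\Gamma$ is strongly convex on the unit ball and $\mathbb B(3/4)\subset K_0\subset\mathbb B(3/2)$.

For a real polynomial $Q$ on $\mathbb R^d$ of degree at most $J$, let $\|Q\|$ be the Euclidean norm of its coefficients and let $Q_\Gamma(x')=Q(x',\Gamma(x'))$. Apply Lemma 3, in the variables $(x_1/r,y)$, to $Q(x',-1+|x'|^2/8+c_0y)$, which has degree at most $2J$. This bounds $Q$ on a fixed set with nonempty interior. Therefore

$$\|Q\|\le C^J\sup_{[-r,r]^{d-1}}|Q_\Gamma|.$$

Fix a smooth $\chi\ge0$ on $\mathbb R^{d-1}$, equal to $1$ on $\mathbb B(1/2)$ and supported in $\mathbb B(3/4)$. Since $\|Q_\Gamma\|_{C^2}\le C^J\|Q\|$ on the unit ball, the last display gives $\int\chi Q_\Gamma^2\ge C^{-J}\|Q\|^2$. The matrix $\mathbf G$ of this quadratic form thus satisfies $\|\mathbf G^{-1}\|\le C^J$.

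Define $K_Q$ by replacing $\Gamma$ with $\Gamma-\chi Q_\Gamma$. It belongs to $\mathcal K$ when $\|Q\|\le C^{-J}$. The vector $\mathbf m(K)$ of integrals over $K$ of all monomials of degree at most $J$ satisfies

$$\mathbf m(K_Q)=\mathbf m(K_0)+\mathbf GQ+\mathbf e(Q),\qquad|\mathbf e(Q)|\le C^J\|Q\|^2,$$

with $\mathbf e$ continuous. For a large constant $C_1$, the image of $Q$ under the map $Q\mapsto\mathbf G^{-1}(a\,\mathbf m(K_0)-\mathbf e(Q))$ has norm at most $C_1^J(a+\|Q\|^2)$. With $a=C_1^{-2J}/4$, this map sends the ball of radius $C_1^{-J}/2$ into itself. Brouwer's theorem gives $Q$ with

$$\mathbf m(K_Q)=(1+a)\,\mathbf m(K_0).$$

So $|K_Q|=(1+a)|K_0|$, and the two uniform laws have equal moments up to degree $J$. Expanding $\varphi_\omega(x-y)/\varphi_\omega(x)$ in Hermite polynomials and applying the Cauchy–Schwarz inequality, we get

$$\|(f_{K_Q}-f_{K_0})*\varphi_\omega\|_1^2\le4\sum_{j>J}\frac{(dL^2/\omega^2)^j}{j!}\le N^{-3+o(1)}.$$

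The total variation distance between the samples tends to zero, while $a\ge e^{-C\ell_N}$. $\square$

## 3 Discussion

Theorem 1 addresses both limitations noted by Alcaraz et al. (2024). In family (L) the coordinates may be dependent, and the inflation caused by Gaussian error can be learned from the data themselves. The price is a factor $\exp\{\Theta(\ell_N^{2/3})\}$ over the parametric rate. Knowing the error covariance can improve at most the constant in this exponent.

Theorem 2 shows how much the radial profile matters. A sharp boundary allows estimation faster than $N^{-1/2}$ without noise, but rules out every polynomial rate with noise. Some assumption on the profile is unavoidable, since a Gaussian niche cannot be separated from a Gaussian error of unknown covariance.

The results are asymptotic, for fixed dimension and a known family. They identify neither the constants in the exponents nor a limit distribution. We have not given an efficient algorithm for (2), and we make no claim about samples as small as those of the reef fish study. Rates for other radial profiles and for non-Gaussian errors are not treated here.

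## SUPPLEMENTARY MATERIAL

### Proof of Lemma 1

We build a function $\Lambda$ that is holomorphic near the origin and very close to $1/|x|$ near the boundary of $K$. The function $\Phi$ then comes from radial Laplace inversion. Write $g=g_K$. A *half-plane* means a set $\{\lambda u:\operatorname{Re}\lambda>0\}$ with $u\in\mathbb S$.

*A holomorphic gauge.* Fix an even Schwartz probability density $\varrho$ with $\varrho^*$ supported in $\mathbb B(1/4)$. Then $g_1=g*\varrho$ is entire and $|g_1(x)|\le C(1+|x|)e^{|\operatorname{Im}x|/4}$. Hence

$$G(x)=\frac1s\int_0^\infty g_1(rsx)e^{-r}\,dr$$

is holomorphic for $|x|<4/s$, and $|G|\le C/s$ for $|x|\le3/s$. For $\lambda>0$, integration by parts gives

$$G(\lambda u)=\lambda g(u)+\frac{g_1(0)}s-\frac1s\int_0^\infty\big[g(u)-\partial_rg_1(ru)\big]e^{-r/(s\lambda)}\,dr .$$

The bracket is nonnegative because $g$ is subadditive. Its integral is at most $g_1(0)$ because $g_1\ge g$ by Jensen's inequality. So $G$ continues holomorphically to each half-plane, and there

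$$|G(\lambda u)-\lambda g(u)|\le C/s.$$

Put $B=\big((1-G)/(1+G)\big)^J$. Since $J/s=s^2$, it has three properties:

- $|B|$ and $1/|B|$ are at most $e^{Cs^2}$ for $|x|\le3/s$;
- $|B|\le e^{Cs^2}$ on each half-plane, because $\operatorname{Re}G\ge-C/s$ there;
- $|B(u/t)|\le(C/s)^J$ when $|t-g(u)|\le2/s$.

*Removing the singularity of $1/|x|$.* Let $\mathcal E$ be the union of the complex ball $\{|x|<1/s\}$ and all half-planes. Using the principal square root, define for $x\in\mathcal E$ and $0\le b<1/s$

$$m(z)=\frac1{1+\sqrt{1+s^2z}},\qquad\pi_b(x)=x\,\frac{m(x\cdot x)}{m(-b^2)}.$$

We have $|m|\le1$ and $m(-b^2)\ge1/2$. On a half-plane, $|s\lambda m(\lambda^2)|^2=|v-1|/|v+1|\le1$, where $v=\sqrt{1+s^2\lambda^2}$. Thus $|\pi_b|\le2/s$ on $\mathcal E$. Define

$$\Lambda(x)=\frac2\pi\int_0^{1/s}\frac{1-B(x)/B(\pi_b(x))}{x\cdot x+b^2}\,db+\frac2\pi\int_{1/s}^\infty\frac{db}{x\cdot x+b^2}. \tag{15}$$

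Note that

$$|m(x\cdot x)-m(-b^2)|\le\frac{s^2\,|x\cdot x+b^2|}{\sqrt{1-s^2b^2}} .$$

By Cauchy's estimate, $B$ is $e^{Cs^2}$-Lipschitz on $\{|x|\le2/s\}$. For $x\in\mathcal E$ with $|x|\le2/s$, the first integrand in (15) is therefore at most $e^{Cs^2}(1-s^2b^2)^{-1/2}$, and its singularity is removable. For $x=\lambda u$ with $|\lambda|>2/s$, it is at most $e^{Cs^2}|\lambda|^{-2}$.

It follows that $\Lambda$ is holomorphic on $\{|x|<1/s\}$ and on each half-plane, with $|\Lambda|\le e^{Cs^2}$ for $|x|\le1/(2s)$. The second term of (15) equals $2\arctan(s\lambda)/(\pi\lambda)$ at $x=\lambda u$. So $A_u(t)=\Lambda(u/t)/t$ satisfies

$$|A_u(t)|\le\frac{e^{Cs^2}}{1+|t|}+|\arctan(s/t)|,\qquad\operatorname{Re}t>0. \tag{16}$$

Moreover $\frac2\pi\int_0^\infty(\lambda^2+b^2)^{-1}db=1/\lambda$, so only the term containing $B$ contributes to $A_u-1$. Consequently

$$|A_u(t)-1|\le(C/s)^J\qquad\text{when }|t-g(u)|\le2/s. \tag{17}$$

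*Laplace inversion.* Let $l=\deg w$ and $M=l+k+d-1$. Expand $w\Lambda^M=\sum_j\Lambda_j$ into homogeneous polynomials. Cauchy's estimate gives $|\Lambda_j(x)|\le e^{Cs^2}(2s|x|)^j$. Hence

$$\Phi(x)=\sum_j\frac{\Lambda_j(x)}{(j+d-2)!}$$

is entire, with $|\Phi(x)|\le e^{Cs^2+2s|x|}$. For $\operatorname{Re}t>2s$, termwise integration gives

$$\int_0^\infty\Phi(ru)e^{-tr}r^{d-2}dr=t^{1-d}(w\Lambda^M)(u/t)=w(u)\,t^kA_u(t)^M. \tag{18}$$

The right side is holomorphic for $\operatorname{Re}t>0$. The arctangent in (16) has only logarithmic singularities, at $\pm is$, and is $O(s/|t|)$ for $|t|\ge2s$. Since $M-k\ge3$, the right side of (18) is $O(|t|^{-3})$ at infinity. Its $L^1$ norm on every line $\operatorname{Re}t=t_0\in(0,1]$ is at most $e^{Cs^2}$.

For $r\ge1$, move the line of Laplace inversion to $\operatorname{Re}t=1/r$. This gives $r^{d-2}|\Phi(ru)|\le e^{Cs^2}$. For $r\le1$, use the growth bound on $\Phi$. Thus $\|\Phi\|_\infty\le e^{Cs^2}$ on $\mathbb R^d$, and (18) holds for all $\operatorname{Re}t>0$.

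By the Paley–Wiener–Schwartz theorem, an entire function of exponential type $2s$ that is bounded on $\mathbb R^d$ has spectrum in $\mathbb B(2s)$. Finally, (17) and (18) give (5). $\square$

### Proof of Lemma 2

Let $m=\lfloor J/13\rfloor$ and $T=(54m/\omega^2)^{2/3}$. With $v^2=z-1/T$, define

$$\Pi(z)=\tfrac12(1-z)^{12m}\big[(1+iv)^m+(1-iv)^m\big].$$

This is a real polynomial in $z$ with the required degree and coefficient bounds, and $\Pi(1)=0$.

On $[1/T,1]$ we have $|\Pi|\le(1-z)^{12m}(1+z)^{m/2}\le1$. On $[0,1/T]$ we have $0\le\Pi\le e^{m/\sqrt T}$. On $[0,1/(2T)]$, which has Beta probability at least $cT^{-1/2}$,

$$\Pi\ge\tfrac12e^{-12m/T}\big(1+(2T)^{-1/2}\big)^m\ge e^{cT}.$$

Since $m/\sqrt T\asymp T\asymp J^{2/3}$, the bounds on $\mathcal I(\Pi)$ follow.

Now let $1/z=0.64+|\xi|^2+1.2i\,u\cdot\xi$. The imaginary part is at most $3/4$ of the real part in absolute value. Hence

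$$|z|\le2,\qquad\operatorname{Re}z\ge0.8|z|,\qquad|\operatorname{Im}z|\le1.2|z|^{3/2}.$$

Also $|1-z|^2=1-|z|^2(2\operatorname{Re}(1/z)-1)\le1-0.35|z|$, so $|1-z|\le e^{-|z|/6}$.

If $|z|\ge4/T$, then $(\operatorname{Re}v)^2\ge\operatorname{Re}(v^2)\ge0.55|z|$. Thus $|\operatorname{Im}v|=|\operatorname{Im}z|/(2|\operatorname{Re}v|)\le|z|$ and $|v|^2\le1.25|z|$. It follows that $|1\pm iv|\le e^{2|z|}$ and $|\Pi(z)|\le1$.

If $|z|<4/T$, then $|\xi|^2\ge T/6$ for large $T$, and

$$|\Pi(z)|\le e^{m\sqrt{5/T}}\le e^{\omega^2T/24}\le e^{\omega^2|\xi|^2/4}.\qquad\square$$

### Proof of Lemma 3

Let $T_M$ be the Chebyshev polynomial of degree $M$. Put

$$M_k=2^{2^k},\qquad a_k=M_k^{-5},\qquad h_k=\sum_{j=1}^ka_jT_{M_j},\qquad h_0=0.$$

By Markov's inequality $\|T_M\|_{C^2[-1,1]}\le CM^4$, so $h_k$ converges in $C^2$ to a function $h$. For $k\ge1$ consider the strips

$$S_k=\{(x,\,h_{k-1}(x)+a_kb):|x|\le1,\ |b|\le1\}.$$

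Fix $b\in[-1,1]$, and choose an interval $E\subset[-1,1]$ of length $a_{k+1}/a_k=M_k^{-5}$ that contains $b$. The polynomial $x\mapsto R(x,h_{k-1}(x)+a_kb)$ has degree at most $JM_{k-1}$. For $x\in T_{M_k}^{-1}(E)\subset[-1,1]$, the point at which $R$ is evaluated lies in $S_{k+1}$.

Let $\mathcal G_E$ be the Green function of the complement of $E$ with pole at infinity. The Green function for $T_{M_k}^{-1}(E)$ is $\mathcal G_E\circ T_{M_k}/M_k$, which is at most $C\log M_k/M_k$ on $[-1,1]$. The Bernstein–Walsh inequality (Ransford (1995), Section 5.5) bounds a polynomial of degree $j$ by its maximum on a compact set times the exponential of $j$ times the Green function. Since $M_{k-1}=\sqrt{M_k}$, it gives

$$\sup_{S_k}|R|\le\exp\Big(CJ\,\frac{\log M_k}{\sqrt{M_k}}\Big)\sup_{S_{k+1}}|R|.$$

The series $\sum_k\log M_k/\sqrt{M_k}$ converges, and $S_k$ tends to the graph of $h$ in Hausdorff distance. Therefore $\sup_{S_1}|R|\le C^J\sup_{|x|\le1}|R(x,h(x))|$. The set $S_1$ is the fixed rectangle $[-1,1]\times[-a_1,a_1]$, and extending the bound to $[-1,1]^2$ costs another factor $C^J$. $\square$
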